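# Sketched SGD Can Match the Best Sparse Updates in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched-SGD (Ivkin et al., 2019) uses a Count Sketch to imitate "true top-$k$" SGD, but its guarantee is the same as that of $k$ randomly chosen coordinates. We ask how well a sketch can do over a whole run, on the gradients that actually occur. Our measure is the total squared accumulated error, the term through which compression enters the convergence analysis of error feedback. We give an algorithm in which each worker exchanges $O(k\varepsilon^{-2}\log^4(dT/\delta))$ numbers per iteration, for $d$ parameters, $T$ iterations and any number of workers. With probability $1-\delta$, its total error is at most $1+\varepsilon$ times that of the best sequence of $k$-sparse updates chosen in hindsight. The gradients are arbitrary and may depend on the algorithm's past. True top-$k$ and Sketched-SGD have no such guarantee: on a linear objective, with as much bandwidth as our algorithm, both are worse by a factor $d/(k\operatorname{polylog} d)$.

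## 1 Introduction

In data-parallel SGD, $W$ workers each hold a share of the mini-batch gradient, and a parameter server combines the shares into a model update. To save bandwidth, the server can update only $k$ of the $d$ parameters and carry the rest forward as accumulated error. The obvious choice is the $k$ largest entries of the error-corrected gradient. This rule, true top-$k$, needs the full sum of the workers' vectors. Ivkin et al. (2019) approximate it with a mergeable sketch and a second round of exact values, and use it as their baseline.

The two methods are known to match only in the worst case. Each removes a $k/d$ fraction of the squared error per step, as do $k$ random coordinates. The usual per-vector guarantee of a sketch does not close this gap. It promises a residual within $1+\varepsilon$ of that of top-$k$, and on a flat vector it is met by sending nothing, at every iteration, forever.

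This paper asks whether a small sketch can keep up with true top-$k$ on every gradient sequence. It can, and it can also keep up with any other $k$-sparse method, including one that sees all future gradients and sends arbitrary values. Two changes to Sketched-SGD are responsible. The sketch *samples* coordinates in proportion to their squared error. A sampled coordinate is then revisited at geometrically spaced times and corrected using its *time-averaged* error.

## 2 Related Work

Most analyses of error feedback describe the compressor by its contraction factor (Stich et al., 2018; Karimireddy et al., 2019; Stich and Karimireddy, 2020; Berg Thomsen et al., 2026). Such a description cannot separate top-$k$, random-$k$ and Sketched-SGD. Stronger results for sketches assume structure, such as heavy hitters in sums of consecutive gradients (Rothchild et al., 2020) or a Hessian of small trace (Yue et al., 2023).

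The closest work is that of Sahu et al. (2021), who propose total error as the objective of sparsification. They regard the dynamic problem as intractable, and solve a version in which the vectors to be compressed are fixed and unaffected by earlier decisions. We keep the error dynamics, impose a budget at every iteration, and allow the server only a sketch.

For $T=1$, our guarantee is $\ell_2/\ell_2$ sparse recovery. Unless $\varepsilon$ is very small, this takes $\Theta(k\varepsilon^{-1}\log(d/k))$ non-adaptive measurements (Gilbert et al., 2010; Price and Woodruff, 2011). Dynamic compressed sensing (Vaswani and Zhan, 2016) tracks signals under assumptions on their sparsity and rate of change. Online tracking (Yi and Zhang, 2009) minimizes the number of messages under a hard error bound, with full access to the signal. We know of no published guarantee against the best sparse schedule that uses only sketches.

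Our ingredients have precedents. Sampling by sketching a randomly rescaled vector is the precision sampling of Andoni et al. (2011). Algorithm 1 and Lemma 1 are a form of the sampler of Cohen et al. (2020), who also suggest it for gradients. Baby and Wang (2019) forecast with restarted running means, and Lemma 3 is a delayed version of the be-the-leader inequality (Kalai and Vempala, 2005). The choice of proportional sampling was suggested by broadcast scheduling. There, serving the most requested page is not competitive (Kalyanasundaram et al., 2000), while proportional service is competitive given extra speed (Edmonds and Pruhs, 2003).

## 3 Preliminaries

**Error feedback.** At iteration $t$, worker $i$ computes a step $g_t^i\in\mathbb R^d$, which includes the learning rate. Let $g_t=\frac1W\sum_i g_t^i$. The server applies $w_{t+1}=w_t-\tilde g_t$. Write
$$x_t=\sum_{s\le t}g_s,\qquad z_t=\sum_{s\le t}\tilde g_s,\qquad a_t=x_t-z_t,\qquad v_t=a_{t-1}+g_t .$$
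Thus $a_t$ is the accumulated error and $v_t=x_t-z_{t-1}$ is the error-corrected step. The steps $g_t^i$ may depend arbitrarily on the first $t-1$ iterations, including the algorithm's random choices in them. All parties share fresh randomness at each iteration. Communication is counted in real numbers and indices, and norms are Euclidean.

**Definition 1 (total error).** A *$k$-schedule* is a sequence $y_0=0,y_1,y_2,\dots$ in $\mathbb R^d$ in which each $y_t-y_{t-1}$ has at most $k$ nonzero entries. Define
$$\mathrm{Err}(n)=\sum_{t=1}^n\|a_t\|^2,\qquad \mathrm{OPT}_k(n)=\min_{k\text{-schedules }y}\ \sum_{t=1}^n\|x_t-y_t\|^2 .$$
The minimum is taken after $g_1,\dots,g_n$ are known.

**Count Sketch.** Let $\mathrm{tail}_B(u)$ be $u$ with its $B$ largest entries in magnitude set to zero.

**Fact 1** (Charikar et al., 2002). For any $B\ge1$ and $\delta'\in(0,1)$, there is a random linear sketch with $O(B\log(d/\delta'))$ counters that has the following property. For each fixed $u\in\mathbb R^d$, with probability at least $1-\delta'$, it yields estimates with $(\hat u_j-u_j)^2\le\|\mathrm{tail}_B(u)\|^2/B$ for all $j$.

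## 4 Tracking SGD

Given $1\le k\le d$, $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $T$, set
$$D=\lceil d/k\rceil,\qquad h=1+\ln D,\qquad \ell=\ln(4dT/\delta),\qquad K=\lceil 840\,k\ell h/\varepsilon\rceil .$$
We assume $9K<d$, since otherwise the workers can afford to send their whole vectors. The set $\mathcal A$ of *checkpoints* consists of $1$ and its successive images under $c\mapsto\lfloor(1+\varepsilon/4)c\rfloor+1$.

Algorithm 1 selects coordinates using one sketch. In Algorithm 2, a coordinate is *restarted* when it is selected, and also once every $D$ iterations. A restart clears the coordinate's error, as in Sketched-SGD, and resets its age to 1. Whenever the age reaches a checkpoint, the update moves $z_j$ to the average of $x_j$ since the last restart.

> **Algorithm 1: ScaledSample**
>
> **Input:** vectors $v^i$ held by the workers, with average $v$.
>
> 1. Draw shared independent $U_1,\dots,U_d$, uniform on $(0,1]$.
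> 2. Worker $i$ sends a Count Sketch of $(v^i_j/\sqrt{U_j})_j$, with $B=\lceil32K\ln(ed/K)\rceil$ and $\delta'=\delta/(4T)$.
> 3. The server averages the sketches and obtains estimates $\hat u_j$ of $u_j=v_j/\sqrt{U_j}$.
>
> **Output:** the $9K$ indices with the largest $|\hat u_j|$.

> **Algorithm 2: Tracking-SGD**
>
> Initialize $a^i=q^i=0$ and $\mathrm{age}_j=1+((-j)\bmod D)$. For $t=1,\dots,T$:
>
> 1. *(Worker $i$)* Set $v^i\leftarrow a^i+g_t^i$.
> 2. *(Server)* Announce $R_t=\text{ScaledSample}(v^1,\dots,v^W)\cup\{j: j\equiv t \bmod D\}$.
> 3. *(Worker $i$)* For $j\in R_t$, set $\mathrm{age}_j\leftarrow1$ and $q_j^i\leftarrow v_j^i$. For $j\notin R_t$, set $\mathrm{age}_j\leftarrow\mathrm{age}_j+1$ and $q_j^i\leftarrow q_j^i+v_j^i$.
> 4. *(Worker $i$)* For each $j$ with $\mathrm{age}_j\in\mathcal A$, send $q_j^i$ and then reset it to $0$.
> 5. *(Server)* For these $j$, broadcast $\tilde g_{t,j}=\sum_i q_j^i/(W\cdot\mathrm{age}_j)$, using the received values. All other entries of $\tilde g_t$ are $0$.
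> 6. *(Worker $i$)* Set $w_{t+1}=w_t-\tilde g_t$ and $a^i\leftarrow v^i-\tilde g_t$.

Our main result follows. Its proof is in Appendix A.

**Theorem 1 (hindsight optimality).** For any adaptively generated steps, Algorithm 2 satisfies the following.

1. With probability at least $1-\delta$, simultaneously for all $n\le T$,
$$\mathrm{Err}(n)\le(1+\varepsilon)\,\mathrm{OPT}_k(n).$$
2. At every iteration, each worker sends a sketch of size $O(k\ell^2h^2/\varepsilon)$ and exchanges $O(k\ell h^2/\varepsilon^2)$ further numbers. The latter bound also applies to the sparsity of $\tilde g_t$.

The standard perturbed-iterate argument converts this into convergence bounds. Suppose $g_t=\eta(\nabla f(w_t)+\xi_t)$, where $\xi_t$ has conditional mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2$. Let
$$G_j^2=\frac1T\sum_t\mathbb E(\nabla_jf(w_t))^2,\qquad \sigma_j^2=\frac1T\sum_t\mathbb E\,\xi_{t,j}^2,\qquad \Gamma^2=\frac{(\sum_jG_j^{2/3})^3}{k^2}+\frac{(\sum_j\sigma_j)^2}{k}.$$

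**Theorem 2 (smooth objectives).** Let $f$ be $L$-smooth with infimum $f^*>-\infty$. Run Algorithm 2 with $\varepsilon=1$ and $\eta\le1/(2L)$, and let $\mathcal G$ be the event in Theorem 1.

1. $\displaystyle\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1T\sum_t\|\nabla f(w_t)\|^2\Big]\le\frac{4(f(w_1)-f^*)}{\eta T}+2\eta L\sigma^2+\frac{4L^2}{T}\,\mathbb E\,\mathrm{OPT}_k(T)$.
2. If $f$ is convex with minimizer $w^*$, then the average iterate $\bar w$ satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal G}(f(\bar w)-f^*)\big]\le\frac{\|w_1-w^*\|^2}{2\eta T}+\frac{\eta\sigma^2}2+\frac{2L}{T}\,\mathbb E\,\mathrm{OPT}_k(T).$$
3. In both bounds, $\mathbb E\,\mathrm{OPT}_k(T)\le32\,\eta^2T\,\Gamma^2$.

**Remarks**

1. True top-$k$, applied to the same steps, produces a $k$-schedule. So our total error is at most $1+\varepsilon$ times its total error. The same holds for random-$k$, Sketched-SGD and every other $k$-sparse method.
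2. For $\eta=\Theta(1/\sqrt T)$, the last term of the first bound in Theorem 2 is $O(L^2\Gamma^2/T)$. In Ivkin et al. (2019) it is $O(L^2(d/k)^2G^2/T)$, where $G^2$ bounds the second moment of the stochastic gradient. Hölder's inequality gives $\Gamma\le(d/k)G$.
3. If the sorted $G_j$ decay like $j^{-3/2}$ and the sorted $\sigma_j$ like $1/j$, then $\Gamma$ is polylogarithmic in $d$. The algorithm is not told which coordinates are large.
4. The second round of communication can be removed by enlarging the sketch by a factor $1/\varepsilon$ (Theorem 4 in Appendix B).

**Proof Sketch.** Restarts divide the history of each coordinate into segments. On a segment, the running mean does almost as well as the best constant. Hence the algorithm can lose significantly only on segments inside which the optimal schedule changes that coordinate. There are at most $k$ such changes per iteration. Each costs little, because a coordinate with a persistent error would have been sampled:

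**Lemma 1.** Fix $v$, and let $\lambda=\|\mathrm{tail}_k(v)\|^2/K$. With probability at least $1-\delta'-2e^{-K/3}$, the output of Algorithm 1 contains $R^*=\{j: v_j\ne0,\ v_j^2\ge\lambda U_j\}$.

The level $\lambda_t$ may vary arbitrarily with $t$. The main step is to charge a change at time $b$ only $O(\ell)\sum_t\lambda_t/(1+|t-b|)$. These charges add up to a small fraction of the total error. The probabilistic part of the argument never refers to the schedule, so the schedule may be chosen in hindsight.

## 5 Comparison with True Top-$k$

Algorithm 2 uses more bandwidth than the schedules it competes with. The next theorem shows that extra bandwidth alone does not explain its guarantee. A *selection rule with budget $M$* is any method that sets $\tilde g_t$ equal to $v_t$ on at most $M$ coordinates and to zero elsewhere. True top-$M$ is one example. Another is the HeavyMix routine of Sketched-SGD, which we run with exact estimates. It takes $\{j:v_j^2\ge\|v\|^2/M\}$ and fills the remaining places uniformly at random.

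**Theorem 3.** Let $k\le M\le d/8$.

1. There is a constant sequence $g_t=g$ of length $T\le d^2$ on which true top-$M$ and HeavyMix both have $\mathbb E\,\mathrm{Err}(T)\ge dT/243$, while $\mathrm{OPT}_k(T)\le4000\,M^3T/k^2$.
2. There is a fixed sequence on which every selection rule with budget $M$ has $\liminf_{T\to\infty}\mathrm{Err}(T)/\mathrm{OPT}_k(T)\ge2(1-M/d)$.

Fix $\varepsilon$ and $\delta$, and let $M=k\operatorname{polylog}d$ be the entire per-iteration communication of Algorithm 2. By the first part, Algorithm 2 beats both methods by a factor $d/(k\operatorname{polylog}d)$ on a linear objective. By the second part, no choice of $o(d)$ coordinates to clear achieves a ratio below $2-o(1)$. The transmitted values must change too.

## 6 Discussion

True top-$k$ minimizes the error left after one iteration, but it can be far from optimal over a run. A sketch of size $k\operatorname{polylog}(dT)$ is enough to match the best $k$-sparse schedule. Since Theorem 1 assumes nothing about the steps, it is also a sparse recovery guarantee for any distributed vector that changes over time.

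The benchmark is evaluated on the gradients our algorithm encounters, and another method would generally encounter different ones. Theorem 3 separates methods by accumulated error and does not separate their final losses. We have not optimized the constants or run experiments. The best powers of $1/\varepsilon$ and $\log d$ remain open.

## References

- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.
- D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- E. Cohen, R. Pagh, D. Woodruff. WOR and $p$'s: Sketches for $\ell_p$-sampling without replacement. arXiv:2007.06744, 2020.
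- J. Edmonds, K. Pruhs. Multicast pull scheduling: When fairness is fine. Algorithmica, 2003.
- A. Gilbert, Y. Li, E. Porat, M. Strauss. Approximate sparse recovery: Optimizing time and measurements. STOC, 2010.
- N. Ivkin, D. Rothchild, E. Ullah, V. Braverman, I. Stoica, R. Arora. Communication-efficient distributed SGD with sketching. NeurIPS, 2019.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- B. Kalyanasundaram, K. Pruhs, M. Velauthapillai. Scheduling broadcasts in wireless networks. ESA, 2000.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- E. Price, D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS, 2011.
- D. Rothchild et al. FetchSGD: Communication-efficient federated learning with sketching. ICML, 2020.
- A. N. Sahu et al. Rethinking gradient sparsification as total error minimization. arXiv:2108.00951, 2021.
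- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- S. Stich, S. P. Karimireddy. The error-feedback framework. JMLR, 2020.
- N. Vaswani, J. Zhan. Recursive recovery of sparse signal sequences from compressive measurements: A review. IEEE Trans. Signal Processing, 2016.
- K. Yi, Q. Zhang. Multi-dimensional online tracking. SODA, 2009.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

# Supplementary

## A Proofs

**Proof of Lemma 1.** If $\lambda=0$, then $u$ is $k$-sparse. The estimates of Fact 1 are then exact, and the claim follows.

Suppose $\lambda>0$. Let $S$ index the $k$ largest entries of $v$, and put $p_j=v_j^2/\lambda$. Then $\sum_{j\notin S}p_j=K$ and $u_j^2/\lambda=p_j/U_j$. We use the following Chernoff bound twice: a sum of independent $[0,1]$ variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

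First let $H=S\cup\{j:u_j^2\ge\lambda/4\}$. Since $\Pr[u_j^2\ge\lambda/4]\le4p_j$, we have $|H|\le k+8K\le9K$, except with probability at most $e^{-K/3}$.

Next let $\varphi(p)=\mathbb E\min(p/U_j,1)$. This equals $p\ln(e/p)$ on $[0,1]$ and $1$ afterwards, so it is concave. By Jensen's inequality,
$$\sum_{j\notin S}\varphi(p_j)\le d\,\varphi(K/d)=K\ln(ed/K).$$
Therefore $\sum_{j\notin H}u_j^2\le2\lambda K\ln(ed/K)$, except with probability at most $e^{-K/3}$.

On these two events $|H|\le B$. Conditioning on the $U_j$ and applying Fact 1 gives, except with probability $\delta'$,
$$(\hat u_j-u_j)^2\le\frac{2\lambda K\ln(ed/K)}{B}\le\frac\lambda{16}\quad\text{for all }j.\tag{1}$$
Then $|\hat u_j|\ge\frac34\sqrt\lambda$ for $j\in R^*$, and $|\hat u_j|<\frac34\sqrt\lambda$ for $j\notin H$. As $|H|\le9K$, the $9K$ largest estimates include all of $R^*$. ∎

### A.1 Proof of the main theorem

Put $\gamma=\varepsilon/4$ and $\lambda_t=\|\mathrm{tail}_k(v_t)\|^2/K$. Extend all sequences by zero to times $t\le0$, and regard coordinate $j$ as restarted at those $t\le 0$ with $t\equiv j\bmod D$. This agrees with the initial ages.

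Given a horizon $n$, a *segment* of $j$ runs from a restart of $j$ until just before the next one, or until time $n$ if that comes first. Each segment has length at most $D$. A *break* of a schedule $y$ in the segment is a time $b$ in it, other than its first, with $y_{b,j}\ne y_{b-1,j}$. Define
$$\Lambda_b=\sum_{t\le n,\ |t-b|<D}\frac{\lambda_t}{1+|t-b|}.$$

**Proof of Theorem 1.** At most $9K+k\le10K$ coordinates restart in any iteration, so at most $10K$ coordinates have any given age. Consecutive checkpoints have ratio greater than $1+\gamma$, so $O(h/\varepsilon)$ of them are at most $D$. Thus $O(Kh/\varepsilon)$ coordinates are updated. The sketch has size $O(Kh\ell)$. This proves the second part.

For the first part, work on the event of Lemma 2 below. Fix $n$ and an optimal schedule $y$, and abbreviate $\mathrm{Err}=\mathrm{Err}(n)$ and $\mathrm{OPT}=\mathrm{OPT}_k(n)$. By Lemmas 3 and 4, every segment $I$ of every coordinate $j$ satisfies
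$$\sum_{t\in I}a_{t,j}^2\le(1+\gamma)\Big(\sum_{t\in I}(x_{t,j}-y_{t,j})^2+14\ell\sum_{\text{breaks }b\in I}\Lambda_b\Big).$$
Each time $b$ is a break for at most $k$ coordinates, and $\sum_b\Lambda_b\le2h\sum_{t\le n}\lambda_t$. Summing over all segments gives
$$\mathrm{Err}\le(1+\gamma)\Big(\mathrm{OPT}+28k\ell h\sum_{t\le n}\lambda_t\Big).\tag{2}$$

Let $e_t=x_t-y_t$. Then $v_t=a_{t-1}+e_t-e_{t-1}+(y_t-y_{t-1})$, and the last term is $k$-sparse. Hence $\|\mathrm{tail}_k(v_t)\|\le\|a_{t-1}\|+\|e_t\|+\|e_{t-1}\|$, and
$$K\sum_{t\le n}\lambda_t\le3(\mathrm{Err}+2\,\mathrm{OPT}).\tag{3}$$
By the choice of $K$, (2) and (3) imply
$$\mathrm{Err}\le(1+\gamma)\Big(\mathrm{OPT}+\frac\varepsilon{10}(\mathrm{Err}+2\,\mathrm{OPT})\Big).$$
If $\mathrm{Err}\le\mathrm{OPT}$, we are done. Otherwise $\mathrm{Err}\le(1+\frac\varepsilon4)\mathrm{OPT}+\frac{3\varepsilon}8\mathrm{Err}$. The claim follows because $(1+\frac\varepsilon4)/(1-\frac{3\varepsilon}8)\le1+\varepsilon$ for $\varepsilon\le1$. ∎

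**Lemma 2.** With probability at least $1-\delta$, the following holds for every coordinate $j$, every interval $I$ of times at most $T$ that contains no restart of $j$, and all reals $\alpha_t$:
$$\Big(\sum_{t\in I}\alpha_t|v_{t,j}|\Big)^2\le\ell\sum_{t\in I}\alpha_t^2\lambda_t.\tag{4}$$

*Proof.* Let $R_t^*$ be the set of Lemma 1 at iteration $t$. The vector $v_t$ is fixed before that iteration's shared randomness is drawn, and $K\ge3\ell$. So $R_t^*\subseteq R_t$ for all $t$, except with probability at most $T\delta'+2Te^{-\ell}\le3\delta/4$.

Put $p_{t,j}=v_{t,j}^2/\lambda_t$, with $0/0=0$ and $c/0=\infty$ for $c>0$. Given the past and $v_t$, the probability that $j\notin R_t^*$ is $(1-p_{t,j})_+\le e^{-p_{t,j}}$. Thus, for fixed $j$ and $s\ge1$, the product
$$\prod_{t=s}^{s'}e^{p_{t,j}}\,\mathbf 1[j\notin R_t^*]$$
is a nonnegative supermartingale in $s'$ that starts from 1 (with $\infty\cdot0=0$). By Ville's inequality, it ever reaches $e^\ell$ with probability at most $e^{-\ell}$. A union bound over $j$ and $s$ costs $dTe^{-\ell}=\delta/4$.

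Outside these failure events, $\sum_{t\in I}p_{t,j}\le\ell$ for every $I$ as in the statement. Times $t\le0$ contribute nothing. The Cauchy–Schwarz inequality now gives (4). ∎

For the last two lemmas, fix one segment of one coordinate. Drop the index $j$, and number the times of the segment by age, $r=1,\dots,N$. Let
$$m_r=\frac1r\sum_{s\le r}x_s,\qquad V_r=\sum_{s\le r}(x_s-m_r)^2=\min_{\theta}\sum_{s\le r}(x_s-\theta)^2,\qquad V_0=0,$$
where the sums start at age 1. For $r\ge2$, let $\pi(r)$ be the largest checkpoint smaller than $r$.

We claim that $z_c=m_c$ at every checkpoint $c$. At age 1, the update adds $v_1$ to $z$, so $z_1=x_1$. If the claim holds at $\pi(r)$, then
$$v_r=x_r-m_{\pi(r)},\qquad m_r=m_{\pi(r)}+\frac1r\sum_{\pi(r)<s\le r}v_s.\tag{5}$$
When $r$ is a checkpoint, the last term is exactly the update in line 5. By induction, the claim and (5) hold throughout the segment.

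**Lemma 3.** $\sum_{r\le N}a_r^2\le(1+\gamma)V_N$.

*Proof.* For a checkpoint $c\le N$, let $c'=\min(N,\lfloor(1+\gamma)c\rfloor)$. The blocks $[c,c']$ partition $[1,N]$, and $a_r=x_r-m_c$ on $[c,c']$. The minimizing property of $V_{c-1}$ gives $V_c\ge V_{c-1}+a_c^2$. Expanding $V_{c'}$ around $m_c$ and using Cauchy–Schwarz,
$$V_{c'}=V_c+\sum_{c<r\le c'}a_r^2-\frac1{c'}\Big(\sum_{c<r\le c'}a_r\Big)^2\ \ge\ V_c+\frac c{c'}\sum_{c<r\le c'}a_r^2 .$$
So $\sum_{c\le r\le c'}a_r^2\le(1+\gamma)(V_{c'}-V_{c-1})$. These bounds telescope over the blocks. ∎

**Lemma 4.** On the event of Lemma 2, every schedule $y$ satisfies
$$V_N\le\sum_{r\le N}(x_r-y_r)^2+14\ell\sum_{\text{breaks }b}\Lambda_b .$$

*Proof.* If there are no breaks, then $y$ is constant on the segment and the claim is immediate. Otherwise the breaks $b_1<\dots<b_p$ cut $[1,N]$ into intervals $J_0,\dots,J_p$, where $J_\nu$ starts at $b_\nu$ for $\nu\ge1$. Let $\bar x_\nu$ be the mean of $x$ on $J_\nu$. Since $y$ is constant on each interval,
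$$V_N=\sum_\nu\sum_{r\in J_\nu}(x_r-\bar x_\nu)^2+\sum_\nu|J_\nu|(\bar x_\nu-m_N)^2\le\sum_r(x_r-y_r)^2+\sum_\nu|J_\nu|(\bar x_\nu-m_N)^2.$$
It remains to bound the last sum.

*Drift of the mean.* For $2\le r\le N$, put $\rho_r=\sum_{r/2<s\le N}|v_s|/s$. Only ages $s\ge2$ occur, and these are not restarts. So (4) gives
$$\rho_r^2\le\ell\sum_{r/2<s\le N}\frac{\lambda_s}{s^2}.\tag{6}$$
The checkpoint after $c$ is at most $2c$, so $\pi(r)\ge r/2$. Applying (5) repeatedly, we get
$$|m_{r'}-m_{\pi(r)}|\le\sum_{\pi(r)<s\le r'}\frac{|v_s|}s\le\rho_r\qquad\text{for }\pi(r)\le r'\le N.\tag{7}$$
Write $b=b_1$. Every integer $s>b/2$ satisfies $1+|s-b|\le s$, so
$$\sum_{b/2<s\le N}\frac{\lambda_s}s\le\Lambda_b.\tag{8}$$

*The first interval.* Here $\bar x_0=m_{b-1}$, and two applications of (7) give $|m_{b-1}-m_N|\le2\rho_b$. By (6) and (8),
$$|J_0|(\bar x_0-m_N)^2\le4b\rho_b^2\le8\ell\Lambda_b .$$

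*The other intervals.* For $r\ge b$, (5) and (7) give $|x_r-m_N|\le|v_r|+\rho_r$. Hence, for $\nu\ge1$,
$$|J_\nu|(\bar x_\nu-m_N)^2\le\frac2{|J_\nu|}\Big(\sum_{r\in J_\nu}|v_r|\Big)^2+2\sum_{r\in J_\nu}\rho_r^2 .$$
By (4), the first term is at most $2\ell\sum_{r\in J_\nu}\lambda_r/|J_\nu|$. This is at most $2\ell\Lambda_{b_\nu}$, because $|J_\nu|\ge1+r-b_\nu$ for $r\in J_\nu$. For the second terms, each $s$ appears in (6) for fewer than $2s$ values of $r$. So (8) gives $2\sum_{r\ge b}\rho_r^2\le4\ell\Lambda_b$.

The total is at most $12\ell\Lambda_{b_1}+2\ell\sum_{\nu\ge1}\Lambda_{b_\nu}$, which proves the lemma. ∎

## B Auxiliary results

**Proof of Theorem 2.** The first two parts follow the argument of Karimireddy et al. (2019) and Stich and Karimireddy (2020), with a stopping time added. Let $\tilde w_t=w_t-a_{t-1}$, so that $\tilde w_{t+1}=\tilde w_t-g_t$. Write $\nabla_t=\nabla f(w_t)$, and let $\mathbb E_t$ condition on the first $t-1$ iterations.

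Smoothness gives $\langle\nabla f(\tilde w_t),\nabla_t\rangle\ge\frac12\|\nabla_t\|^2-\frac12L^2\|a_{t-1}\|^2$. With $\eta\le1/(2L)$, this yields
$$\mathbb E_tf(\tilde w_{t+1})\le f(\tilde w_t)-\frac\eta4\|\nabla_t\|^2+\frac{\eta L^2}2\|a_{t-1}\|^2+\frac{L\eta^2}2\mathbb E_t\|\xi_t\|^2 .$$
For convex $f$, use $\langle\nabla_t,w_t-w^*\rangle\ge f(w_t)-f^*+\|\nabla_t\|^2/(2L)$ and $2\langle\nabla_t,a_{t-1}\rangle\le\|\nabla_t\|^2/(2L)+2L\|a_{t-1}\|^2$ to obtain
$$\mathbb E_t\|\tilde w_{t+1}-w^*\|^2\le\|\tilde w_t-w^*\|^2-2\eta(f(w_t)-f^*)+2\eta L\|a_{t-1}\|^2+\eta^2\mathbb E_t\|\xi_t\|^2 .$$
Let $\tau$ be the first $n$ with $\mathrm{Err}(n)>2\,\mathrm{OPT}_k(n)$, or $T$ if there is none. The event $\{t\le\tau\}$ is determined by the first $t-1$ iterations. Moreover, $\sum_{t\le\tau}\|a_{t-1}\|^2=\mathrm{Err}(\tau-1)\le2\,\mathrm{OPT}_k(T)$. Sum each inequality over $t\le\tau$ and take expectations. Since $\tau=T$ on $\mathcal G$, the first two parts follow, the second with Jensen's inequality.

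For the third part we construct a schedule. Let
$$r_j=\frac{G_j^{2/3}}{2\sum_{j'}G_{j'}^{2/3}}+\frac{\sigma_j}{2\sum_{j'}\sigma_{j'}},$$
reading $0/0$ as $0$. Coordinates with $r_j=0$ almost surely never move, and we ignore them. Let $P_j$ be the power of two in $[1/r_j,2/r_j)$. Since $\sum_j1/P_j\le1$, Kraft's inequality provides a prefix code with lengths $\log_2P_j$. Read from the least significant bit, its words define pairwise disjoint residue classes, one modulo each $P_j$.

At iteration $t$, set $y_{t,j}=x_{t,j}$ for each $j$ whose class meets $\{(t-1)k+1,\dots,tk\}$, and leave the other coordinates unchanged. This is a $k$-schedule. The difference $x_{t,j}-y_{t,j}$ is the sum of a deterministic number of the most recent steps, and that number is at most $n_j=2/(kr_j)$. Each step appears in at most $n_j$ of these sums, and the noise terms are uncorrelated across time. Hence
$$\mathbb E\,\mathrm{OPT}_k(T)\le2\eta^2T\sum_j\big(n_j^2G_j^2+n_j\sigma_j^2\big)\le\eta^2T\Big(\frac{32(\sum_jG_j^{2/3})^3}{k^2}+\frac{8(\sum_j\sigma_j)^2}k\Big).\tag{9}$$
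This bound uses neither smoothness nor the restriction on $\eta$. ∎

**Proof of Theorem 3.** For the first part, let $T=\lceil(d/M)^{3/2}\rceil\le(d/M)^2$. Let $g$ equal $1$ on $4M$ "large" coordinates and $1/(2T)$ on the others. Then $\sum_j|g_j|^{2/3}\le5M$, and (9) with $\eta=1$ and no noise gives the bound on $\mathrm{OPT}_k(T)$.

Under true top-$M$, every large coordinate of $v_t$ is at least 1 and every other coordinate is at most $1/2$. The others are therefore never selected, and
$$\mathrm{Err}(T)\ge\frac d2\sum_{t\le T}\Big(\frac t{2T}\Big)^2\ge\frac{dT}{24}.$$

Under HeavyMix, suppose that more than $M$ large coordinates have never been selected. They all have the maximal value $t$, so no coordinate is heavy and the rule picks a uniform $M$-subset. Couple the run with independent uniform $M$-subsets for $n=\lfloor d/(2M)\rfloor$ iterations, noting that $d/(3M)\le n\le T$. These subsets hit at most $2M$ large coordinates in expectation. By Markov's inequality, they hit fewer than $3M$ with probability at least $1/3$. In that case the coupling persists and $\mathrm{Err}(T)\ge M\sum_{t\le n}t^2$. Thus
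$$\mathbb E\,\mathrm{Err}(T)\ge\frac{Mn^3}9\ge\frac{d(d/M)^2}{243}\ge\frac{dT}{243}.$$

For the second part, let $x_{t,j}=2+(-1)^t$ for all $j$ and $t\ge1$. Setting coordinate $j$ to $2$ at time $j$ shows that $\mathrm{OPT}_k(T)\le dT+4d^2$. A selection rule always has $z_{t,j}\in\{0,1,3\}$. In any two consecutive iterations, at least $d-M$ coordinates keep the same value $z$, and each pays $(1-z)^2+(3-z)^2\ge4$. So $\mathrm{Err}(T)\ge4(d-M)\lfloor T/2\rfloor$. ∎

**Theorem 4 (one round).** There is an algorithm with one upload and one broadcast per iteration, each of size $O(k\ell^2h^2/\varepsilon^2)$, that satisfies the first part of Theorem 1 with ratio $1+9\varepsilon$.

*Proof.* Replace $B$ by $\lceil B/\varepsilon\rceil$ and simulate Algorithm 2. We keep the notation $z_t$, $a_t$ and $\mathrm{Err}$ for the simulated run. Worker $i$ stores its share $x_t^i$ of $x_t$, together with the sum of each coordinate of that share over the current segment. At iteration $t$ it sends:

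- the sketch of its rescaled $x_t^i$;
- the values $x^i_{t-1,j}$ for $j\in R_{t-1}$;
- the segment sums of the coordinates that will reach a checkpoint unless they restart.

From these the server learns $z_{t-1}$. By linearity it obtains the sketch of the rescaled $v_t=x_t-z_{t-1}$, and hence $R_t$. It also learns $z_{t,j}$ for every $j\notin R_t$, and publishes those values that have changed. For $j\in R_t$ it publishes the index and the estimate $z_{t-1,j}+\sqrt{U_j}\,\hat u_j$.

The error of the published model equals $a_{t,j}$ outside $R_t$. On $R_t$ its square is $U_j(\hat u_j-u_j)^2$. This is at most $\varepsilon\lambda_t/16$ by (1), whose failure probability is already counted in Lemma 2. By (3) and Theorem 1, the additional total error up to time $n$ is at most
$$\frac{10K\varepsilon}{16}\sum_{t\le n}\lambda_t\le\frac{30\varepsilon}{16}\big(\mathrm{Err}(n)+2\,\mathrm{OPT}_k(n)\big)\le8\varepsilon\,\mathrm{OPT}_k(n).$$
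Adding this to the bound of Theorem 1 completes the proof. ∎
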